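# Logarithmic Width Suffices for the Convergence of Encoder-only Shallow Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Liu, Chrysos and Cevher (2023) gave a global convergence guarantee for gradient descent on a shallow softmax Transformer with LeCun or He initialization. It requires width $\tilde\Omega(N^3)$ for $N$ weakly overlapping training sequences. We prove that width $O(\log N)$ suffices for the same model, initialization and algorithm, when token entries and labels are of order one and the token dimension is at least a constant multiple of $N$. Width of order $\log N$ is also necessary. The result holds for every scaling of the attention logits, and the attention weights need not stay near their initial values. For tokens of unit norm, a second theorem lowers the earlier requirement by a factor $N^{3/2}$. The main tools are a separate Lyapunov function for each training sequence and a discrete chain rule for time-averaged ReLU derivatives.

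## 1 Introduction

How wide must a Transformer be for gradient descent (GD) to fit its training set? For a sequence $X\in\mathbb R^{d_s\times d}$ of $d_s$ tokens, self-attention (Vaswani et al., 2017) computes
$$\sigma_s\big(\tau_0\,XW_Q^\top W_KX^\top\big)\,XW_V^\top,\qquad W_Q,W_K,W_V\in\mathbb R^{d_m\times d},$$
where $\sigma_s$ is the row-wise softmax and $d_m$ is the width. Wu et al. (2023) add a ReLU, a pooling layer and a linear output. Their Theorem 1 states linear convergence to zero squared loss when $\tau_0=d_m^{-1/2}$, $d_m\ge d$ and $d_m=\tilde\Omega(N^3)$.

Their argument needs the last hidden layer to have rank $N$, so it cannot go below $d_m=N$. It also bounds the movement on each sample by the total loss, which grows with $N$. This leaves a question:

> *What is the smallest width at which GD trains this Transformer to zero loss?*

We determine its order in $N$ for weakly overlapping sequences with entries of order one. Our results are as follows.

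- *Width.* Width $O(\log N)$ suffices (Theorem 1) and is necessary (Theorem 2). The conditions $d_m\ge N$ and $d_m\ge d$ disappear. At logarithmic width and $d\ge Nd_m$, polynomially many iterations suffice.
- *Data.* The general bound is $O(\log N+\nu)$, where $\nu=O(N)$ measures the interaction between sequences. We have $\nu=0$ under the diagonal dominance used by Wu et al., and $\nu=O(N^2/d)$ for Gaussian tokens.
- *Scaling.* The required width does not depend on $\tau_0$. Theorem 3 covers every scale of tokens and labels, and gives width $O(d\sqrt N)$ for unit-norm tokens.

## 2 Related work

**Training of Transformers.** The closest work is Wu et al. (2023). Song et al. (2024) and Qin et al. (2025) prove linear convergence under conditions relating the initial loss to the initial weights. Deora et al. (2024) use polylogarithmically many heads for classification under a realizability condition. Arda et al. (2026) obtain a width logarithmic in $N$ for projected GD, bounded smooth activations and targets in a kernel class. Their loss bound contains a term of order $\sqrt{\log N/\text{width}}$, so it does not give interpolation at finite width.

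**Narrow ReLU networks.** Ji and Telgarsky (2020) obtain polylogarithmic width for classification with a margin. Dana et al. (2025) prove that logarithmic width suffices for gradient flow on two-layer ReLU regression. They allow any initialization scale. They require labels bounded away from zero, outer weights that dominate inner weights, and an off-diagonal Gram matrix of norm $O(N^{-1/2})$. Their model has no attention. Our lower bound adapts their observation about inactive neurons on orthogonal data.

**Proof techniques.** Deriving a path-length bound from a Polyak–Łojasiewicz inequality is standard; see Oymak and Soltanolkotabi (2019). We localize that argument to single samples. Our weights come from the theory of M-matrices (Berman and Plemmons, 1994) and from Combes and Thomas (1973). Theorem 3 uses the last-layer argument of Nguyen (2021) and the small-ball method of Koltchinskii and Mendelson (2015).

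**Nonsmooth dynamics.** ReLU losses satisfy a chain rule along continuous trajectories (Davis et al., 2020). Polaczyk and Cyranka (2022) use this to reach a prescribed accuracy with a nonconstructive step size. Our discrete version averages over dyadic scales, an idea from quantitative differentiation (Dorronsoro, 1985). It gives one explicit step size for all accuracies.

## 3 Problem setting

### 3.1 Notation

We write $m=d_m$. The Euclidean and Frobenius norms are denoted by $\|\cdot\|$, and the spectral norm by $\|\cdot\|_2$. Unless stated otherwise, $C,c>0$ are absolute constants, and $C'$ may depend on $d_s$ and on the constant $\lambda$ below.

The data $(X_n,y_n)_{n\le N}$ are fixed, with $N\ge2$. For a failure probability $\delta\in(0,1/2]$, put
$$S=\max_n\|X_n\|_2,\qquad G_{nj}=\frac{X_nX_j^\top}{S^2},\qquad L=\frac{d\,\|y\|_\infty^2}{S^2}+\log\frac1\delta .$$
The block matrix $G\in\mathbb R^{Nd_s\times Nd_s}$ is the normalized token Gram matrix. For an array $u$ with $Nd_s$ rows, $u_n$ denotes its $n$-th block of $d_s$ rows.

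### 3.2 The shallow Transformer

We use the model of Wu et al., with pooling written as a sum, as in their proofs:
$$f(X;\theta)=\sum_{i=1}^{d_s}w_O^\top\sigma_r(W_VX^\top\beta_i),\qquad \beta_i=\operatorname{softmax}(\tau_0XW_K^\top W_QX^\top e_i).$$
Here $\sigma_r$ is the ReLU and $\tau_0\ge0$. The initial weights are independent centered Gaussians, with variance $\eta/d$ in $W_Q,W_K,W_V$ and $\eta/m$ in $w_O$. LeCun initialization has $\eta=1$ and He initialization has $\eta=2$.

All four parameter groups are trained with the same step size:
$$\theta^{t+1}=\theta^t-\gamma\nabla\ell(\theta^t),\qquad \ell(\theta)=\tfrac12\sum_n(f(X_n;\theta)-y_n)^2 .$$
Gradients are computed by backpropagation with $\sigma_r'(0)=0$.

## 4 Main results

We first give a deterministic convergence criterion. We then verify it at logarithmic width, prove a matching lower bound, and treat other token scales.

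### 4.1 A general convergence criterion

Define
$$\kappa=S\sqrt{\eta/d},\quad \tau=\tau_0\kappa^2,\quad h=\gamma\eta S^2,\quad \omega=m/d,\quad T=1+\tau m,\quad \Lambda=\omega N+\max_n\sum_j\|G_{nj}\|_2 .$$
Sample $n$ depends on the parameters only through its *local state* $z_n=(Z_n,a)$, where
$$Z_n=(Q_n,K_n,V_n)=\kappa^{-1}X_n(W_Q^\top,W_K^\top,W_V^\top),\qquad a=\sqrt{m/\eta}\;w_O .$$
The full state is $z=(Z,a)$, where $Z$ stacks the $Z_n$.

The preactivations of sample $n$ are $P_{ik}=\beta_i^\top V_ne_k$, with $\beta_i=\operatorname{softmax}(\tau K_nQ_n^\top e_i)$. For a matrix of *gates* $s\in\mathbb R^{d_s\times m}$, set
$$F_s(z_n)=m^{-1/2}\sum_{i,k}a_ks_{ik}P_{ik}.$$
Let $F$ denote this expression with the true gates $s_{ik}=\mathbf 1\{P_{ik}>0\}$. Then $f(X_n;\theta)=\kappa\sqrt\eta\,F(z_n)$, and the normalized residual is $r_n=F(z_n)-y_n/(\kappa\sqrt\eta)$. Gates are *$\epsilon$-admissible* if they lie in $[0,1]$ and equal the true gates wherever $|P_{ik}|>\epsilon$.

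Given a state, gates $s_1,\dots,s_N$ and any $r\in\mathbb R^N$, let $g_n$ and $\phi_n$ be the gradients of $F_{s_n}$ at $z_n$ with respect to $Z_n$ and $a$. Let $\Phi$ have rows $\phi_n$, and let $b$ have blocks $b_n=r_ng_n$. Define
$$v=(Gb,\ \omega\Phi^\top r),\qquad v_n=((Gb)_n,\ \omega\Phi^\top r),\qquad (\mathcal Kr)_n=\langle\nabla F_{s_n}(z_n),v_n\rangle .$$
With the true gates and residuals, $\nabla_{W_V}\ell=\kappa\eta\sum_jr_j(\nabla_{V_j}F_{s_j})^\top X_j$, and likewise for $W_Q$ and $W_K$. Also $\nabla_{w_O}\ell=\kappa^2\sqrt{\eta m}\,\Phi^\top r$. Hence GD is exactly $z^{t+1}=z^t-hv$.

**Proposition 1.** *For each $n\le N$, let $\langle\cdot,\cdot\rangle_{(n)}$ be an inner product on $\mathbb R^N$ and $|\cdot|_{(n)}$ a seminorm on states. Put $\|r\|_*=\max_n\|r\|_{(n)}$, and assume that $|z|_*=\max_n|z|_{(n)}$ is a norm. Suppose that for some $\mu,\epsilon_0,R>0$,*
$$\langle r,\mathcal Kr\rangle_{(n)}\ge\mu\big(\|r\|_{(n)}^2+|v|_{(n)}^2\big)\tag{1}$$
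*for all $n$, all $r$, all states with $|z-z^0|_*\le R$, and all $\epsilon_0$-admissible gates. If $\|r^0\|_*\le\mu R/2$ and $h$ is sufficiently small, then*
$$\|r^t\|_*\le2e^{-\mu ht/2}\|r^0\|_*\qquad\text{for all }t\ge0,$$
*and $\theta^t$ converges to a point of zero loss.*

**Proof sketch.** A single step may cross ReLU kinks, so we work with blocks of steps. Over a block, GD behaves like one step with averaged admissible gates. Inequality (1) then contracts the residual and bounds the distance travelled in each seminorm. Appendix B.2 gives the proof and the threshold on $h$.

### 4.2 Logarithmic width under LeCun and He initialization

Let $\lambda\in(0,1]$ and $\nu\ge0$.

**Assumption 1.** $G\succeq\lambda I$.

**Assumption 2.** For each $n$ there is a probability vector $\pi\in\mathbb R^N$ such that, with $D=\operatorname{diag}(\pi)\otimes I_{d_s}$,
$$2\langle Du,Gu\rangle+\frac\nu N\langle u,Gu\rangle\ge\lambda\big(\langle u,Du\rangle+\|(Gu)_n\|^2\big)\qquad\text{for all }u\in\mathbb R^{Nd_s}.\tag{2}$$

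The next lemma gives concrete cases. Part (c) shows that linearly independent tokens always satisfy both assumptions for some $\lambda$ and $\nu$.

**Lemma 1.** *Both assumptions hold in each of the following cases.*

- *(a) Diagonal dominance. If $G_{nn}\succeq\lambda_0I$ and $\sum_{j\ne n}\|G_{nj}\|_2\le(1-\vartheta)\lambda_0$ for all $n$, with $\vartheta\in(0,1]$, take $\nu=0$ and $\lambda=\vartheta^2\lambda_0/3$.*
- *(b) Banded overlaps. If $G\succeq\lambda_0I$ and $G_{nj}=0$ for $|n-j|>k$, take $\nu=0$ and some $\lambda$ depending only on $\lambda_0,k$.*
- *(c) General overlaps. If $G\succeq\lambda_0I$, take $\lambda=\lambda_0/3$ and $\nu=2N\lambda_0^{-2}\min\{4,\chi^2\}$, where $\chi=\max_n\|(G_{nj})_{j\ne n}\|_2$.*

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\tau_0\ge0$ be arbitrary. Suppose that*
$$m\ge C\,\frac{d_s^3}{\lambda^3}\big(\log N+(1+\nu)L\big),\qquad d\ge C\,\frac{d_s^4}{\lambda^4}\,NL .\tag{3}$$
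*With probability at least $1-\delta$ over the initialization, the following holds for every step size with*
$$0<h\le m^{-1/2}\exp\big(-C'T^2\Lambda\sqrt{1+\nu+\omega N}\big).\tag{4}$$
*GD converges to a point of zero loss, and for all $t\ge0$,*
$$\max_n|f(X_n;\theta^t)-y_n|\le S\sqrt{m/d}\;\exp(-2^{-15}\lambda ht).$$

**Corollary 1.** *Let $\|y\|_\infty\le1$. Treat $d_s$, $\delta$ and the parameters $\lambda_0,\vartheta,k$ as constants, on which $C'$ may depend.*

1. *Suppose $S^2=\Theta(d)$, $d\ge C'N$, and case (a) or (b) holds. Then width $m\ge C'\log N$ suffices. If also $\tau_0=m^{-1/2}$, $m=\Theta(\log N)$ and $d\ge Nm$, then GD with the largest step in (4) reaches loss $\varepsilon\le1/2$ in $N^{O(1)}\log(1/\varepsilon)$ iterations.*
2. *Suppose the token entries are independent standard Gaussians and $d\ge C'N$. With probability at least $1-2e^{-Nd_s/2}$ over the inputs, width $m\ge C'(\log N+N^2/d)$ suffices. The labels may depend on the inputs arbitrarily.*

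**Remark.** The scale $S^2=\Theta(d)$ is that of layer-normalized tokens and of the synthetic experiments of Wu et al. At this scale, with $\tau_0=m^{-1/2}$, the initial logits are of order one. For unit-norm tokens they are of order $1/d$, so attention starts close to uniform pooling.

**Proof sketch.** For sample $n$ we use the energy $\sum_j\pi_jr_j^2+A\|r\|^2$, with $A$ small. Its dissipation controls the squared speed of $z_n$, and its initial value is a small multiple of $m$. Each local state therefore moves by a small multiple of $\sqrt m$. Within that distance, a constant fraction of the neurons is active for *every* attention vector in the simplex. The value gradient thus stays bounded below, however the attention weights change. See Appendix B.4.

The logarithm cannot be removed.

**Theorem 2.** *Let $G=I$ and $y_n=1$ for all $n$. Zero loss is attainable at every width $m\ge1$. However, for every $\tau_0$ and every step size, the loss stays at least $1/2$ forever with probability at least $1-\exp(-N2^{-d_sm})$. Convergence to zero loss with probability $1-\delta$ therefore requires*
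$$m\ge d_s^{-1}\log_2\frac{N}{2\delta}.$$

For fixed $d_s$ and $S^2=d$, Theorems 1 and 2 match up to a constant factor in both $N$ and $\delta$.

### 4.3 Arbitrary token scale

The second condition in (3) fails when the tokens are short relative to the labels. The next theorem has no such condition.

**Theorem 3.** *Let Assumption 1 hold, let $\tau_0\ge0$, and suppose that*
$$m\ge C\Big(Nd_s^2\log(2Nd_s)+\log\frac1\delta+\frac{d_s^2}{\lambda}\sqrt{\|G\|_2\,NdL}\Big).\tag{5}$$
*Put $\mu=\lambda\omega/512$. With probability at least $1-\delta$, both statements below hold.*

1. *For all sufficiently small $h$ and all $t$, we have $\ell(\theta^t)\le4e^{-\mu ht}\ell(\theta^0)$.*
2. *If $\omega\ge C'\|G\|_2T^2(1+NL/m)$, then every $h\le1/(16d_s^2\omega N)$ gives $\ell(\theta^{t+1})\le(1-\mu h/2)\ell(\theta^t)$ for all $t$.*

**Remark.** Take $S=\Theta(1)$, bounded labels, diagonal dominance and $\tau_0=m^{-1/2}$. Then $L=O(d)$ and $T^2=O(1+m/d^2)$. Both parts apply once $d\ge C'$ and $m\ge C'd\sqrt N$. GD then reduces the loss by a factor $\varepsilon$ in $O(N\log(1/\varepsilon))$ iterations.

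### 4.4 Discussion

**Comparison of assumptions.** The proof of Wu et al. (their Appendix C.3) applies Gershgorin's theorem on the event $\|X_nX_j^\top\|\le C_\lambda/(N-1)$ for $n\ne j$. It needs $C_\lambda$ to lie below $\lambda_{\min}(X_nX_n^\top)$ by a fixed margin. This is a special case of Lemma 1(a), and it already forces $d\ge Nd_s$.

They obtain the event from the tail assumption $\mathbb P(\|X_nX_j^\top\|^2\ge t)\le e^{-t^{\hat c}}$. Suppose the eigenvalues of each $X_nX_n^\top$ are $\Theta(d)$. By a union bound, that assumption then implies case (a) with probability $1-\delta$ once $d\ge C'N\log^{1/(2\hat c)}(N^2/\delta)$.

**Comparison of widths.** Their bound $\tilde\Omega(N^3)$ suppresses the dependence on $d$. For unit-norm tokens, their proof requires $m/d\gtrsim N\sqrt{m/d}$, that is, $m\gtrsim N^2d$.

| Diagonally dominant data | Wu et al. (2023) | This paper |
|---|---|---|
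| Entries of order one, $d\ge C'N$ | $m\ge d$ and $m=\tilde\Omega(N^3)$ | $\Theta(\log N)$ |
| Unit-norm tokens | $m\gtrsim N^2d$ | $O(d\sqrt N)$ |

**Technical difficulty.** The gradient-Lipschitz lemma of Wu et al. (their Appendix C.1) bounds the difference of two ReLU derivatives by the difference of their arguments. That bound fails across a kink, and we do not use their lemmas. Since attention can move many preactivations at once, we also cannot assume that few gates change during training. Lemma 2 below allows any number of gate changes.

## 5 Conclusion

On weakly overlapping sequences with entries of order one, the width needed to train the shallow Transformer is $\Theta(\log N)$. The key step is to control the movement seen by each sample separately. We leave open whether logarithmic width suffices for this Transformer on Gaussian tokens when $d$ is nearly linear in $N$.

# Appendix

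Appendix A lists the external results we use, Appendix B contains the proofs, and Appendix C states the limitations.

## A Background

**Fact 1** (Vershynin, 2012, Corollary 5.35). For $p\ge q$, the singular values of a $p\times q$ standard Gaussian matrix lie within $\sqrt q+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$.

**Fact 2** (Vershynin, 2018, Theorem 8.3.23, with the bounded differences inequality). Take $m$ i.i.d. points and a class of sets of VC dimension $k\ge1$. With probability at least $1-\delta$, every set in the class has empirical frequency within $C\sqrt{(k+\log(1/\delta))/m}$ of its probability.

**Fact 3** (Bartlett et al., 2019). Thresholded ReLU networks with one hidden layer and $W\ge2$ parameters have VC dimension $O(W\log W)$.

## B Proofs

### B.1 Auxiliary lemmas

Let $B=2^J$ with $J\ge1$. We define a random partition of $\{0,\dots,B-1\}$. Choose a length $l$ uniformly from $\{2,4,\dots,2^J\}$, and then a uniform residue class modulo $l$. The *cut points* are $0$, $B$, and the integers between them in that class. Consecutive cut points $t_1<t_2$ define the interval $I=\{t_1,\dots,t_2-1\}$, and we call $t_1,t_2$ its endpoints.

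**Lemma 2 (averaged chain rule).** *Let $p_0,\dots,p_B\in\mathbb R$ and $s_t=\mathbf 1\{p_t>0\}$. Let $\bar s_I$ be the mean of $s_t$ over $I$, and put $e(I)=|s_{t_1}-\bar s_I||p_{t_1}|+|s_{t_2}-\bar s_I||p_{t_2}|$. Then*
$$\mathbb E\sum_Ie(I)\le\frac{40}J\sqrt{B\mathcal E},\qquad\text{where }\mathcal E=\sum_{t<B}(p_{t+1}-p_t)^2 .$$

*Proof.* Call $I$ *mixed* if $s$ is not constant on $\{t_1,\dots,t_2\}$. Only mixed intervals contribute, each at most $|p_{t_1}|+|p_{t_2}|$.

Split $\{0,\dots,B\}$ into maximal runs $U$ on which $s$ is constant. Let $\mathcal E_U$ be the sum of squared increments over the steps with at least one end in $U$. Then $\sum_U|U|=B+1$ and $\sum_U\mathcal E_U\le2\mathcal E$.

Suppose an endpoint $t$ of a mixed interval lies in $U$. Walking toward the other endpoint, we leave $U$ within $\min(|U|,l)$ steps, at a time $t'$ with $p_tp_{t'}\le0$. Therefore
$$|p_t|\le|p_t-p_{t'}|\le\sqrt{\min(|U|,l)\,\mathcal E_U}.$$
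Each run contains at most one left endpoint and one right endpoint of mixed intervals.

Given $l$, a run that avoids $0$ and $B$ contains a cut point with probability at most $\min(1,|U|/l)$. Summing over dyadic $l$, its expected contribution is at most
$$\frac{2\sqrt{\mathcal E_U}}J\sum_l\min\Big(\sqrt l,\frac{|U|^{3/2}}l\Big)\le\frac{11}J\sqrt{|U|\mathcal E_U}.$$
By Cauchy–Schwarz, these runs contribute at most $22\sqrt{B\mathcal E}/J$ in total. Each of the at most two remaining runs contributes at most $(2/J)\sqrt{\mathcal E}\sum_l\sqrt l\le7\sqrt{B\mathcal E}/J$. ∎

**Lemma 3 (one block of GD).** *Let $H\ge1$ and $\epsilon\in(0,1]$. There is a constant $C_H$, depending only on $H$ and $d_s$, such that the following holds whenever*
$$h\le m^{-1/2}\exp(-C_HT^2\Lambda/\epsilon).\tag{6}$$
*There is a block length $B$ with $\Delta:=Bh\le\epsilon$. Start GD at any state $z$, with residual $r$, such that $\max_n\|z_n\|\le H\sqrt m$ and $\varrho:=\|r\|_\infty\le H\sqrt m$. Then, for some probability distribution on $\epsilon$-admissible gates at $z$,*
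$$\|r^B-r+\Delta\,\mathbb E\mathcal Kr\|_\infty\le\epsilon\Delta\varrho,\qquad \max_n\|z_n^B-z_n+\Delta\,\mathbb Ev_n\|\le\epsilon\Delta\varrho,\qquad \max_{t\le B}\|r^t-r\|_\infty\le\epsilon\sqrt\Delta\,\varrho .$$

*Proof.* In this proof constants may depend on $H$ and $d_s$.

*Derivative bounds.* Work on the ball $\|z_n\|\le2H\sqrt m$. The logits are bilinear in $(Q_n,K_n)$ with coefficient $\tau\le T/m$, and softmax has bounded first and second derivatives. Hence the first and second derivatives of $\beta_i$ have norms at most $CT/\sqrt m$ and $CT^2/m$. Those of $P$ have norms at most $CT$ and $CT^2/\sqrt m$.

For gates in $[0,1]$, $F_s$ is a bilinear form in $(a,P)$ of norm at most $\sqrt{d_s/m}$. Thus
$$\|\nabla F_s\|\le CT,\qquad \|\nabla^2F_s\|_2\le CT^2/\sqrt m .$$
Since the ReLU is 1-Lipschitz, $F$ is $CT$-Lipschitz. Also, $v_n$ is a linear function of the array $(r_j\nabla F_{s_j})_j$, and $\|v_n\|\le\Lambda\max_j\|r_j\nabla F_{s_j}\|$.

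*Movement within the block.* Let $B=2^J$, $\Xi=T^2\Lambda\ge1$ and $x=\Delta\Xi$. If $x$ is below a small constant, induction on $t\le B$ shows that the local states stay in the ball, that $\|r^t\|_\infty\le2\varrho$, and that
$$\|z_n^{t+1}-z_n^t\|\le ChT\Lambda\varrho,\qquad \|z_n^t-z_n\|\le Cx\varrho/T,\qquad \|r^t-r\|_\infty\le Cx\varrho .\tag{7}$$
Since $\varrho\le H\sqrt m$, we get $\|\nabla F_s(z_n^t)-\nabla F_s(z_n)\|\le CTx$ for any fixed gates. Every preactivation moves by at most $Cx\sqrt m$.

*One interval.* Use the same random partition for all samples and neurons. For an interval $I$, let $\bar s_I$ be the mean of the true gates over $I$. Define $v^I$ and $\mathcal K^I$ using these gates, the starting state $z$ and the starting residual $r$. Since $v$ is linear in the gates, summing the updates gives
$$z_n^{t_2}-z_n^{t_1}=-h|I|v_n^I+O(h|I|T\Lambda x\varrho).\tag{8}$$
Since $F_s$ is also linear in $s$,
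$$r_n^{t_2}-r_n^{t_1}=\big[F_{\bar s_I}(z_n^{t_2})-F_{\bar s_I}(z_n^{t_1})\big]+\big[F_{s^{t_2}-\bar s_I}(z_n^{t_2})-F_{s^{t_1}-\bar s_I}(z_n^{t_1})\big],$$
where all gates are those of sample $n$. By (8) and the gradient bounds, the first bracket equals $-h|I|(\mathcal K^Ir)_n+O(h|I|\Xi x\varrho)$.

The second bracket has absolute value at most $m^{-1/2}\sum_{i,k}\hat a_ke_{ik}(I)$. Here $\hat a_k=\max_{t\le B}|a_k^t|$, and $e_{ik}$ is the quantity in Lemma 2 for the sequence $P_{ik}(z_n^t)$. We have $\|\hat a\|\le\|a\|+\sum_t\|a^{t+1}-a^t\|\le C\sqrt m$. By Lemma 2, Cauchy–Schwarz and (7), the expected sum of these terms over $I$ is at most
$$\frac CJ\Big(B\sum_{t<B}\|P(z_n^{t+1})-P(z_n^t)\|^2\Big)^{1/2}\le\frac{C\Delta\Xi\varrho}J .$$

*Averaging.* Draw the partition, choose $I$ with probability $|I|/B$, and take the gates $\bar s_I$. Sum over the intervals and take expectations. The first two errors in the lemma are then at most $C(x+1/J)\Delta\Xi\varrho$.

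Choose $J=\lceil C_1\Xi/\epsilon\rceil$ with $C_1$ large. For large $C_H$, condition (6) gives $\Delta\le\epsilon^2/(C_1\Xi^2\sqrt m)$. Together with (7), this yields all three bounds. It also gives $Cx\sqrt m\le\epsilon$, so the gates $\bar s_I$ are $\epsilon$-admissible at $z$. ∎

**Lemma 4 (initialization).** *Let $m\ge C(d_s+\log(N/\delta))$. With probability at least $1-\delta/2$, all of $\|Q_n^0\|_2$, $\|K_n^0\|_2$, $\|V_n^0\|_2$ and $\|a^0\|$ are at most $3\sqrt m$, and*
$$\|r^0\|^2\le Cd_s^2NL,\qquad \|r^0\|_\infty^2\le Cd_s^2(L+\log N).$$

*Proof.* The columns of $Z^0$ are independent $\mathcal N(0,G)$ vectors, and $a^0\sim\mathcal N(0,I_m)$ is independent of them. Since $\|G_{nn}\|_2\le1$, Fact 1 and a union bound give the norm bounds with probability $1-\delta/4$.

Condition on a value of $Z^0$ that satisfies its norm bounds. Then $F(z_n^0)=\langle a^0,\phi_n\rangle$ is a centered Gaussian with variance at most $9d_s^2$. So $\mathbb E\exp(F(z_n^0)^2/(36d_s^2))\le\sqrt2$. By Markov's inequality, with probability $1-\delta/4$,
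$$\frac1N\sum_n\exp\big(F(z_n^0)^2/(36d_s^2)\big)\le6/\delta .$$
This bounds the maximum of $F(z_n^0)^2$ by $36d_s^2\log(6N/\delta)$. By Jensen's inequality it bounds the mean by $36d_s^2\log(6/\delta)$. Finally, $y_n^2/(\kappa^2\eta)\le L$. ∎

### B.2 Proof of Proposition 1

The region $\mathcal R=\{|z-z^0|_*\le R\}$ is compact. Choose $H\ge1$ such that $\|z_n\|$ and $|r_n|$ are at most $H\sqrt m$ on $\mathcal R$. Choose $E_1,E_2$ such that, for all $r$ and $z$,
$$\|r\|_\infty\le E_1\|r\|_*,\qquad \|r\|_*\le E_2\|r\|_\infty,\qquad |z|_*\le E_2\max_n\|z_n\| .$$
Put $E=E_1E_2\ge1$. The condition on the step size is (6) with
$$\epsilon=\min\{\epsilon_0,\mu,1/\mu\}/(8E).\tag{9}$$
Take $B$ and $\Delta$ from Lemma 3, so that $\mu\Delta\le1/8$. Set $\rho_{n,j}=\|r^{jB}\|_{(n)}$, $\rho_j=\max_n\rho_{n,j}$ and $q=\sqrt{1-\mu\Delta}$.

We show by induction that $z^{jB}\in\mathcal R$ for all $j$. Assume this for $j\le k$. Let $u_{n,j}^2=\mathbb E|v|_{(n)}^2$, under the distribution that Lemma 3 provides for block $j$. Expanding $\rho_{n,j+1}^2$ and using Lemma 3 and (1), we obtain
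$$\rho_{n,j+1}^2\le\rho_{n,j}^2-2\mu\Delta(\rho_{n,j}^2+u_{n,j}^2)+(2E\epsilon+E^2\epsilon^2)\Delta\rho_j^2 .$$
By (9), it follows that
$$\rho_{n,j+1}^2+2\mu\Delta u_{n,j}^2\le(1-2\mu\Delta)\rho_{n,j}^2+\mu\Delta\rho_j^2 .\tag{10}$$
Taking the maximum over $n$ gives $\rho_{j+1}\le q\rho_j$.

Now multiply (10) by $q^{-j}$ and sum over $j\le k$. The terms in $\rho_{n,j}$ telescope because $1-2\mu\Delta\le q$. Since $\sum_j\Delta q^j\le2/\mu$, we get
$$2\mu\sum_{j\le k}\Delta q^{-j}u_{n,j}^2\le3\rho_0^2 .$$
Cauchy–Schwarz then gives $\sum_{j\le k}\Delta u_{n,j}\le\sqrt3\,\rho_0/\mu$. By the second bound in Lemma 3,
$$|z^{(k+1)B}-z^0|_{(n)}\le\sum_{j\le k}\Delta(u_{n,j}+E\epsilon\rho_j)\le\big(\sqrt3+\tfrac14\big)\frac{\rho_0}\mu\le R .$$
This closes the induction.

For $jB\le t<(j+1)B$, the third bound in Lemma 3 gives $\|r^t\|_*\le\frac98q^j\rho_0\le2e^{-\mu ht/2}\rho_0$. The states are bounded and the residuals decay geometrically, so the parameter updates are summable. Hence $\theta^t$ converges, and its limit has zero loss. ∎

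### B.3 Proof of Lemma 1

Fix $n$. Note that $\lambda_0\le1$ and that $\|G_{jl}\|_2\le1$ for all $j,l$.

(a) Let $M_{jl}=\|G_{jl}\|_2/\lambda_0$ for $j\ne l$, and $M_{jj}=0$. The matrix $M$ is symmetric with row sums at most $1-\vartheta$, so $G\succeq\vartheta\lambda_0I$.

Put $w=\sum_{i\ge0}M^ie_n$ and $\pi=w/\|w\|_1$. Then $\|w\|_1\le1/\vartheta$, and entrywise $Mw\le w$ and $w\ge e_n+Me_n$. With $x_j=\|u_j\|$,
$$2\langle Du,Gu\rangle\ge2\lambda_0\sum_j\pi_jx_j^2-\lambda_0\sum_{j,l}\pi_jM_{jl}(x_j^2+x_l^2)\ge\vartheta\lambda_0\langle u,Du\rangle .$$
Also $\|(Gu)_n\|^2\le2(x_n^2+\sum_lM_{nl}x_l^2)\le(2/\vartheta)\langle u,Du\rangle$. These two bounds give (2).

(b) Choose $\varepsilon>0$ with $2k(e^{\varepsilon k}-1)=\lambda_0/2$, and take $\pi_j\propto e^{-2\varepsilon|j-n|}$. The Schur test gives $\|D^{1/2}GD^{-1/2}-G\|_2\le\lambda_0/2$. Hence $2\langle Du,Gu\rangle\ge\lambda_0\langle u,Du\rangle$.

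For $|j-n|\le k$, the weight $\pi_j$ is bounded below in terms of $\lambda_0$ and $k$ alone. Therefore $\|(Gu)_n\|^2\le C(\lambda_0,k)\langle u,Du\rangle$, and (2) follows.

(c) Take $\pi=e_n$ and write $(Gu)_n=G_{nn}u_n+\xi$. Then $\|\xi\|^2\le\chi^2\langle u,Gu\rangle/\lambda_0$. Since $\|(Gu)_n\|^2\le\langle u,Gu\rangle$ and $\|u_n\|^2\le\langle u,Gu\rangle/\lambda_0$, we also have $\|\xi\|^2\le4\langle u,Gu\rangle/\lambda_0$.

Thus $(\nu/N)\langle u,Gu\rangle\ge2\|\xi\|^2/\lambda_0$. The left side of (2) is at least
$$2\lambda_0\|u_n\|^2-2\|u_n\|\|\xi\|+\frac2{\lambda_0}\|\xi\|^2\ge\lambda_0\|u_n\|^2+\frac{\|\xi\|^2}{\lambda_0}\ge\frac{\lambda_0}3\big(\|u_n\|^2+\|(Gu)_n\|^2\big).\qquad∎$$

### B.4 Proof of Theorem 1 and Corollary 1

Set
$$\zeta=\sqrt{\lambda/d_s},\qquad R=\frac{\zeta\sqrt m}{16},\qquad \epsilon_0=\frac\zeta8,\qquad \mu=2^{-14}\lambda,\qquad A=\frac\nu N+\frac{2^{17}d_s\omega}\lambda .$$
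For each $n$, take $\pi$ from Assumption 2 and define
$$\|r\|_{(n)}^2=\sum_j\pi_jr_j^2+A\|r\|^2,\qquad |z|_{(n)}=\|z_n\| .$$

**Step 1: active neurons for every attention vector.** Let $\beta\in\mathbb R^{d_s}$ be a probability vector. The Gaussian $\beta^\top V_j^0e_k$ has variance at least $\zeta^2$. So the event
$$\beta^\top V_j^0e_k\ge\zeta/2,\qquad |a_k^0|\ge1/2\tag{11}$$
has probability at least $0.19$. As $\beta$ varies, these events form a class of VC dimension at most $d_s+1$.

Apply Fact 2 and a union bound over $j$. With probability $1-\delta/2$, for every $j$ and every $\beta$, at least $m/8$ indices $k$ satisfy (11). We work on this event and that of Lemma 4.

**Step 2: gradient bounds.** Take any state with $|z-z^0|_*\le R$ and any $\epsilon_0$-admissible gates. Fix a sample $j$. At most $m/16$ indices $k$ satisfy
$$\|(V_j-V_j^0)e_k\|^2+(a_k-a_k^0)^2>\zeta^2/16 .$$
Apply Step 1 to each current attention vector $\beta_i$. At least $m/16$ indices $k$ then have $P_{ik}\ge\zeta/4$ and $|a_k|\ge1/4$. Their gates equal one.

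Column $k$ of $\nabla_{V_j}F_s$ is $m^{-1/2}a_k\sum_is_{ik}\beta_i$. Comparing the Frobenius norm with the entrywise $\ell_1$ norm gives
$$\|g_j\|\ge\frac1{m\sqrt{d_s}}\sum_{i,k}|a_k|s_{ik}\ge\alpha:=\frac{\sqrt{d_s}}{64}.$$
Moreover, $\|\phi_j\|\le d_s\|V_j\|_2/\sqrt m\le4d_s$.

**Step 3: dissipation.** By the definition of $\mathcal K$,
$$2\langle r,\mathcal Kr\rangle_{(n)}=2\langle Db,Gb\rangle+2A\langle b,Gb\rangle+2\omega\Big\langle\sum_j\pi_jr_j\phi_j,\Phi^\top r\Big\rangle+2A\omega\|\Phi^\top r\|^2 .$$
Apply both assumptions to each column of $b$. Since $2A-\nu/N\ge A$, the first two terms sum to at least
$$\lambda\big(\langle b,Db\rangle+A\|b\|^2+\|(Gb)_n\|^2\big)\ge\lambda\alpha^2\|r\|_{(n)}^2+\lambda\|(Gb)_n\|^2 .$$
The third term has absolute value at most
$$8d_s\omega\|r\|_{(n)}\|\Phi^\top r\|\le\frac{\lambda\alpha^2}2\|r\|_{(n)}^2+\frac{2^{17}d_s}\lambda\,\omega^2\|\Phi^\top r\|^2 .$$
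The fourth term is at least $2^{18}d_s\lambda^{-1}\omega^2\|\Phi^\top r\|^2$. Therefore
$$2\langle r,\mathcal Kr\rangle_{(n)}\ge\frac{\lambda\alpha^2}2\|r\|_{(n)}^2+\lambda\|v_n\|^2,$$
which implies (1).

**Step 4: initial energy.** By Lemma 4,
$$\|r^0\|_*^2\le Cd_s^2\Big(\log N+(1+\nu)L+\frac{d_sNL}{\lambda d}\,m\Big).$$
We have $(\mu R/2)^2=c\lambda^3m/d_s$. Hence (3) gives $\|r^0\|_*\le\mu R/2$, and Proposition 1 applies.

**Step 5: step size and rate.** On the region, $\|z_n\|\le7\sqrt{d_sm}$ and $|F(z_n)|\le16d_s\sqrt m$. Since $L\le m$, we may take $H=17d_s$.

Test (2) on an eigenvector of $G_{nn}$ placed in block $n$. This gives $2\pi_n+\nu/N\ge\lambda^2$, so we may take $E_1=\sqrt2/\lambda$. We may also take $E_2=\sqrt{1+AN}$. With these values, (4) implies (6) for the $\epsilon$ in (9). Finally,
$$|f(X_n;\theta^t)-y_n|=\frac{\eta S}{\sqrt d}|r_n^t|\le\frac{\eta S}{\sqrt d}E_1\mu R\,e^{-\mu ht/2}\le S\sqrt{m/d}\,e^{-\mu ht/2}.$$
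This proves Theorem 1. ∎

**Proof of Corollary 1.** In part 1 we have $L=O(1)$ and $\nu=0$, which gives the width. Under the additional conditions, $T^2=O(m)$, $\omega N\le1$ and $\Lambda=O(1)$. So (4) permits $h=N^{-O(1)}$, which gives the iteration count.

For part 2, let $\mathbf X$ stack all the tokens and assume $d\ge64Nd_s$. By Fact 1, with the stated probability, the singular values of $\mathbf X$ lie within $2\sqrt{Nd_s}$ of $\sqrt d$. Then $S^2=\Theta(d)$ and $G\succeq\frac9{25}I$. Also $\chi\le\|\mathbf X\mathbf X^\top-dI\|_2/S^2\le C\sqrt{Nd_s/d}$. Lemma 1(c) gives $\nu=O(N^2d_s/d)$. ∎

### B.5 Proof of Theorem 2

The tokens are linearly independent, so one row of $W_V$ can have inner product one with every token. Give that neuron output weight $1/d_s$ and all other neurons output weight zero. This achieves zero loss.

Since $G=I$, all entries of the matrices $V_n^0$ are independent standard Gaussians. The events that $V_n^0$ is entrywise negative are independent across $n$, and each has probability $p=2^{-d_sm}$.

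On such an event, every preactivation of sample $n$ is negative, so $g_n=0$. Since $(Gb)_n=r_ng_n$, the block $Z_n$ never moves. Thus $f(X_n;\theta^t)=0$ for all $t$, and the loss stays at least $1/2$.

The probability that none of these events occurs is $(1-p)^N\le e^{-Np}$. Success with probability $1-\delta$ therefore forces $Np\le-\log(1-\delta)\le2\delta$. ∎

### B.6 Proof of Theorem 3

**Step 1: features for all attention patterns.** For a unit vector $r\in\mathbb R^N$ and probability vectors $\beta_{ni}$, define
$$\psi(u)=\sum_{n,i}r_n\sigma_r(\beta_{ni}^\top u_n),\qquad u\sim\mathcal N(0,G).$$
The difference $\psi(u)-\psi(-u)=\sum_nr_n(\sum_i\beta_{ni})^\top u_n$ is a centered Gaussian with variance at least $\lambda$. Its absolute value exceeds $\sqrt\lambda/2$ with probability at least $0.6$. By symmetry, $\mathbb P(|\psi(u)|\ge\sqrt\lambda/4)\ge0.3$.

By Fact 3, the sets $\{\pm\psi\ge\sqrt\lambda/4\}$ form a class of VC dimension $O(Nd_s^2\log(2Nd_s))$. Apply Fact 2 to the $m$ columns of the stacked matrix $V^0$. With probability $1-\delta/2$, for every $r$ and $\beta$, at least $m/4$ columns have $|\psi|\ge\sqrt\lambda/4$. On this event,
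$$\Big\|m^{-1/2}\sum_{n,i}r_n\sigma_r\big((V_n^0)^\top\beta_{ni}\big)\Big\|\ge\frac{\sqrt\lambda}8\|r\|\qquad\text{for all }r,\beta .\tag{12}$$
We work on this event and that of Lemma 4.

**Step 2: the first statement.** For all $n$, use the Euclidean norm on residuals and the same norm on states:
$$|z|^2=\frac{\langle Z,G^{-1}Z\rangle+\|a\|^2/\omega}{2\mu},\qquad R=\frac{5\|r^0\|}\mu,\qquad \epsilon_0=\frac{\sqrt{\lambda/N}}{32d_s}.$$
If $|z-z^0|\le R$, then Lemma 4 and (5) give
$$\|Z-Z^0\|^2\le\frac{50\|G\|_2\|r^0\|^2}\mu\le\frac{\lambda m}{2^{10}d_s^2},\qquad \|a\|^2\le C'(m+NL).\tag{13}$$
Apply (12) to the current attention vectors. For admissible gates, $|s_{ik}P_{ik}-\sigma_r(P_{ik})|\le\epsilon_0$. Hence
$$\|\Phi^\top r\|\ge\Big(\frac{\sqrt\lambda}8-\frac{d_s\|Z-Z^0\|}{\sqrt m}-d_s\epsilon_0\sqrt N\Big)\|r\|\ge\frac{\sqrt\lambda}{16}\|r\| .$$
It follows that
$$2\mu|v|^2=\langle r,\mathcal Kr\rangle=\langle b,Gb\rangle+\omega\|\Phi^\top r\|^2\ge2\mu\|r\|^2 .$$
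This gives (1), and Proposition 1 proves the first statement.

**Step 3: the second statement.** Suppose $Z$ and $a$ satisfy (13). The derivative bound for $P$ in Lemma 3 shows that $F$ and $F_s$ are Lipschitz in $Z_n$ with constant $L_Z=C'T\sqrt{1+NL/m}$. The additional hypothesis ensures that $L_Z^2\|G\|_2\le\mu/2$.

Consider a step from $z$ to $z^+$, where $|z-z^0|\le4\|r^0\|/\mu$ and $0<\|r\|\le\|r^0\|$. Put $\Gamma=\omega\|\Phi^\top r\|^2\ge2\mu\|r\|^2$. Since $\|\phi_n\|\le4d_s$, we have $h\omega\|\Phi\|_2^2\le1$.

Next, $\langle b,Gb\rangle\le\mu\|r\|^2/2\le\Gamma/4$, so $\mu|v|^2\le\Gamma$. Hence $\Gamma\ge\mu\|r\||v|$, and
$$h|v|\le\frac{h\Gamma}{\mu\|r\|}\le\frac{\|r\|}\mu .$$
In particular $|z^+-z^0|\le R$, so $z^+$ also satisfies (13).

Changing $a$ first and $Z$ second, we obtain
$$\|r^+\|\le\|(I-h\omega\Phi\Phi^\top)r\|+hL_Z^2\|G\|_2\|r\|\le\|r\|-\frac{h\Gamma}{2\|r\|}+\frac{\mu h}2\|r\|\le\|r\|-\frac{h\Gamma}{4\|r\|}.$$
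Thus $\|r^+\|\le(1-\mu h/2)\|r\|$ and $h|v|\le4(\|r\|-\|r^+\|)/\mu$. The second bound telescopes, so $|z^t-z^0|\le4\|r^0\|/\mu$ for all $t$ by induction. The first bound then gives the stated decrease of the loss. ∎

## C Limitations

All our upper bounds need linearly independent tokens, so they do not cover $Nd_s>d$. Logarithmic width is proved only when the labels are at most of the order of the initial outputs. For unit-norm tokens with labels of order one, we obtain the weaker bound of Theorem 3.

The step size in (4) is inverse polynomial in the setting of Corollary 1(1), but can be exponentially small at larger widths. Theorem 1 gives geometric decay, but does not assert that every step lowers the loss. We do not claim that the dependence on $d_s$, $\lambda$ or $\nu$ is optimal.
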